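# THE GAP BETWEEN FEASIBILITY AND CONVERGENCE OF FULL-NEWTON CENTERING STEPS FOR LINEAR OPTIMIZATION

Claude

*Autonomous unpublished manuscript*

**Abstract:** The infeasible interior-point method of Zhang, Bai, Xu and Jin (Pac. J. Optim. 10(3):631–647, 2014) uses Darvay's centering step, which is strictly feasible and quadratically convergent under the single condition $\|e-v\|<1$. We study how far this can be improved, in the worst case over problems with $n\ge2$ variables, by directions whose target is a continuous componentwise function of $v$. No such direction is always feasible on a larger ball. If $n\ge3$ and each step maps the exact feasibility region into itself, then this region lies in the unit ball, and near the center the direction is Darvay's. Without this invariance, we construct a strictly larger region on which feasibility and convergence still coincide. For the classical primal-dual Newton direction we find the exact convergence radius: it is $2-\sqrt2$ for $\|e-v\|$ and $2\sqrt2-2$ for $\|e-xs/\mu\|$, and both values equal the feasibility radius. For $\frac12\|v^{-1}-v\|$ there is a true gap: the feasibility radius is $1$, while the convergence radius lies between $0.9$ and $0.998$.

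**Key words:** *linear optimization, full-Newton step, centering step, radius of convergence, proximity measure*

**Mathematics Subject Classification:** *90C05, 90C51*

## 1 Introduction

Let $A\in R^{m\times n}$ have full row rank, with $n\ge2$. We are concerned with the linear optimization (LO) problem

$$(P)\qquad \min\{c^Tx: Ax=b,\ x\ge0\}$$

and its dual

$$(D)\qquad \max\{b^Ty: A^Ty+s=c,\ s\ge0\}.$$

Interior-point methods (IPMs) with full-Newton steps perform no line search. They rely on a condition on $v=\sqrt{xs/\mu}$ which guarantees, for all data, that the steps preserve positivity and approach the $\mu$-center.

In the infeasible IPM of Roos [6], this condition limits how far a feasibility step may move from the central path. Roos used the classical Newton direction and required $\delta(v)=\frac12\|v^{-1}-v\|\le1/\sqrt2$. Gu et al. [3] raised the threshold to $2^{-1/4}$ by the estimate

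$$\delta(v^+)\le\frac{\delta(v)^2}{\sqrt{2(1-\delta(v)^4)}}\tag{1.1}$$

from [7]. This estimate gives convergence for $\delta<\frac12(\sqrt{17}-1)^{1/2}=0.883\ldots$, the largest radius known to us. A single step, however, is strictly feasible whenever $\delta<1$. Zhang et al. [8] drew attention to the gap between the conditions for feasibility and for convergence. They removed it by adopting the direction of Darvay [1] and the measure $\sigma(v)=\|e-v\|$, for which both conditions read $\sigma<1$.

Their work leads to two questions.

1. Can another direction give a larger neighborhood, again without a gap?
2. Does the classical direction really have a gap, or does the gap come from its analysis?

For the first question we consider all continuous componentwise directions. The radius $1$ cannot be increased (Theorem 3.2). The argument of [1, 8] shows that the exact feasibility region is mapped into itself. For $n\ge3$, every feasibility region with this property lies in $\{\sigma<1\}$ (Theorem 3.3). A strictly larger region without a gap nevertheless exists (Theorem 3.4). Positive targets that tend to infinity at zero always have a gap (Theorem 3.5).

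The answer to the second question depends on the proximity measure. Theorem 4.7 gives the following values for the classical direction, for every $n\ge2$.

| Measure | Feasibility radius | Convergence radius implied by (1.1) | Convergence radius |
|---|---|---|---|
| $\lVert e-v\rVert$ | $0.585\ldots$ | $0.549\ldots$ | $2-\sqrt2=0.585\ldots$ |
| $\lVert e-v^2\rVert$ | $0.828\ldots$ | $0.796\ldots$ | $2\sqrt2-2=0.828\ldots$ |
| $\sum_i(v_i^2-1-2\log v_i)$ | $0.934\ldots$ | $0.796\ldots$ | $2-2\sqrt2+2\log(1+\sqrt2)=0.934\ldots$ |
| $\delta(v)$ | $1$ | $0.883\ldots$ | in $[0.9,\,0.998)$ |

The second row is the usual $2$-norm neighborhood, as in Mizuno, Todd and Ye [5].

The analyses in [1, 3, 5, 6, 7, 8], and that of the centering loop in the recent framework [9], bound one step at a time. Sharp one-step results are also known for Newton's method on self-concordant functions [2, 4], which is a different iteration. The exact radii above cannot be obtained from an invariant set of vectors $v$, because the first step may leave the feasibility region. We use instead that the primal direction of one step is orthogonal to the dual direction of the *next* step.

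Section 2 describes the centering step and defines the two regions. Section 3 treats general directions, and Section 4 analyzes the classical one. Section 5 contains concluding remarks.

Throughout, $e$ is the all-one vector, $e_i$ is the $i$-th unit vector and $\|\cdot\|$ is the $2$-norm. Products, quotients and functions of vectors are taken componentwise. We write $[t]_+=\max\{t,0\}$, and $\bar a$ denotes the vector $a$ with its first component deleted.

## 2 Preliminaries

### 2.1 The centering step and its target

Fix $\mu>0$ and a strictly feasible triple $(x,y,s)$. A *target* is a continuous function $T:(0,\infty)\to R$ such that $T(t)=t^2$ if and only if $t=1$. The centering step adds to $(x,y,s)$ the solution of

$$A\Delta x=0,\qquad A^T\Delta y+\Delta s=0,\qquad s\Delta x+x\Delta s=\mu T(v)-xs.\tag{2.1}$$

The classical direction has $T(t)=1$, and Darvay's direction has $T(t)=2t-t^2$. We define

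$$r(t)=\frac{T(t)-t^2}{2t},\qquad w(t)=t+r(t),$$

and abbreviate $r=r(v)$ and $w=w(v)$. Note that $w^2-r^2=T(v)$.

We use the standard scaling [1, 7]. Let

$$d_x=\frac{v\Delta x}{x},\qquad d_s=\frac{v\Delta s}{s},\qquad \mathcal L=\left\{\sqrt{s/x}\;z: Az=0\right\}.$$

By (2.1), $d_x$ and $d_s$ are the orthogonal projections of $2r$ onto $\mathcal L$ and $\mathcal L^\perp$. With $h=(d_x-d_s)/2$, this gives

$$d_x=r+h,\qquad d_s=r-h,\qquad \|h\|=\|r\|.\tag{2.2}$$

Put $\hat x=w+h$ and $\hat s=w-h$. Then $x^+=x\hat x/v$ and $s^+=s\hat s/v$. Hence the step is strictly feasible if and only if $|h|<w$, and in that case

$$(v^+)^2=\hat x\hat s=w^2-h^2,\qquad \mathcal L^+=\sqrt{\hat s/\hat x}\;\mathcal L.\tag{2.3}$$

In particular, each step provides a vector in the next scaled null space:

$$a:=\sqrt{\hat s/\hat x}\;d_x=\frac{\hat s\,d_x}{v^+}\in\mathcal L^+.\tag{2.4}$$

Replacing $\mathcal L$ by $\mathcal L^\perp$ interchanges $d_x$ and $d_s$ in every step and leaves the sequence of vectors $v$ unchanged. We refer to this as *symmetry*.

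**Lemma 2.1.** *Let $v>0$ and $\|h\|=\|r(v)\|$. Then some LO problem has a strictly feasible triple with these vectors $v$ and $h$.*

*Proof.* The case $r=0$ is trivial. Otherwise, let $\mathcal L$ be the span of $r+h$ if $r+h\neq0$, and let $\mathcal L=r^\perp$ if $r+h=0$. Then $r+h\in\mathcal L$ and $r-h\in\mathcal L^\perp$. Choose $A$ with null space $\mathcal L$, and take $x=s=c=v$, $y=0$, $b=Av$ and $\mu=1$. $\square$

### 2.2 The feasibility region and the convergence region

Fix $n$ and $T$. The *feasibility region* $F$ consists of all $v>0$ from which the step is strictly feasible on every problem. The *convergence region* $C\subseteq F$ consists of all $v>0$ from which, on every problem, all successive steps are strictly feasible and the vectors $v$ tend to $e$. We call $F$ *invariant* if $v\in F$ implies $v^+\in F$ on every problem.

**Lemma 2.2.** *One has $F=\{v>0:\|r\|<\min_iw_i\}$. In particular, $F$ is open and contains $e$.*

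*Proof.* The condition is sufficient by (2.2). If $\|r\|\ge w_i$, apply Lemma 2.1 with $h=\|r\|e_i$. $\square$

Besides $\sigma$ and $\delta$, we use the proximity measures

$$\beta(v)=\|e-v^2\|,\qquad \Psi(v)=\sum_{i=1}^n(v_i^2-1-2\log v_i).$$

For a measure $\Phi$, the *feasibility radius* $\rho_F(\Phi)$ is the supremum of all $\rho$ such that $\{v>0:\Phi(v)<\rho\}\subseteq F$. The *convergence radius* $\rho_C(\Phi)\le\rho_F(\Phi)$ is defined in the same way with $C$.

**Remark 2.3.** For Darvay's direction $w=e$ and $r=e-v$, so $F=\{\sigma<1\}$. By (2.3), $v^+\le e$ and $\sigma(v^+)\le\|h^2\|\le\sigma(v)^2$. Thus $F$ is invariant and $C=F$. This is the property from [1] on which [8] is based.

### 2.3 One classical step

For the classical direction one has

$$r=\tfrac12(v^{-1}-v),\qquad w=\sqrt{e+r^2},\qquad \|r\|=\delta(v),\qquad (v^+)^2=e+d_xd_s.$$

We need (1.1) in the following form, and include the familiar proof.

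**Lemma 2.4** (cf. [7, Chapter 7])**.** *For a classical step, let $\pi=\sum_i[-(d_xd_s)_i]_+$. Then*

$$\pi=\sum_i[(d_xd_s)_i]_+\le\delta(v)^2.$$

*If $\pi<1$, then the step is strictly feasible and $\delta(v^+)^2\le\dfrac{\pi^2}{2(1-\pi^2)}$.*

*Proof.* The first claim holds because the components of $d_xd_s=r^2-h^2$ sum to zero. If $\pi<1$, then

$$(v+td_x)(v+td_s)=(1-t)v^2+t(e+td_xd_s)>0,\qquad 0\le t\le1,$$

so no component changes sign. Finally, the functions $t^2/(1\pm t)$ are superadditive on $[0,1)$, whence

$$4\delta(v^+)^2=\sum_i\frac{(d_xd_s)_i^2}{1+(d_xd_s)_i}\le\frac{\pi^2}{1+\pi}+\frac{\pi^2}{1-\pi}.\qquad\square$$

## 3 Limits for a New Centering Step

In this section $T$ is an arbitrary target, unless stated otherwise.

### 3.1 An upper bound for the radius

We first show that $F$ can approach the relative interior of a facet of the orthant at only one point.

**Lemma 3.1.** *Suppose that points of $F$ converge to a vector with exactly one zero component. Then all other components of the limit equal $1$.*

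*Proof.* Let the first component tend to zero. For $v\in F$ we have $r_1<w_2$, and hence

$$\|\bar r\|^2<w_1^2-r_1^2=v_1(v_1+2r_1)\le v_1(v_1+2w_2).$$

The right-hand side tends to zero. The claim follows since $r$ is continuous and vanishes only at $1$. $\square$

**Theorem 3.2.** *For every target, $\rho_F(\sigma)\le1$ and $\rho_F(\beta)\le1$. Darvay's direction attains $\rho_C(\sigma)=\rho_C(\beta)=1$.*

*Proof.* Given $\rho>1$, choose $t>1$ with $1+(t^2-1)^2<\rho^2$. For $0<\epsilon<1$, the point $v=(\epsilon,t,1,\ldots,1)$ satisfies $\sigma(v)\le\beta(v)<\rho$. By Lemma 3.1 it lies outside $F$ when $\epsilon$ is small. The last claim follows from Remark 2.3 and $\sigma\le\beta$. $\square$

### 3.2 Invariant feasibility regions

Theorem 3.2 leaves room for regions of other shapes. The next result shows that the neighborhood of [8] contains every invariant feasibility region.

**Theorem 3.3.** *Let $n\ge3$ and suppose that $F$ is invariant. Then $F\subseteq\{\sigma<1\}$, and $T(t)=2t-t^2$ whenever $|t-1|\le1/\sqrt2$. If moreover $F=\{\sigma<1\}$, then $T(t)=2t-t^2$ on $(0,2)$.*

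*Proof.* We claim that

$$\text{every }v\in F\text{ has at most one index }i\text{ with }w_i\ne1,\text{ and then }w_i<1.\tag{3.1}$$

Let $v\in F$ and suppose that $w_2\ne1$, so that $v_2\ne1$. Decrease $v_1$ and keep the other components fixed. By Lemma 3.1 we reach a first point $v'>0$ outside $F$. By continuity, $\|r(v')\|=\min_jw(v'_j)$, and this number is positive since $v'_2\neq1$. Let the minimum be attained at the index $i$.

At the points preceding $v'$, take a step with $h=\|r\|e_i$. The resulting vectors $v^+$ lie in $F$ by invariance. As the starting point tends to $v'$, (2.3) gives

$$v_i^+\to0,\qquad v_j^+\to w(v_j')>0\quad(j\ne i).$$

By Lemma 3.1, $w(v'_j)=1$ for all $j\ne i$. Therefore $i=2$, $w_2<1$, and $w_j=1$ for $j\ge3$. Decreasing $v_3$ instead of $v_1$ shows that also $w_1=1$. This proves (3.1).

Now let $v\in F$, and let $i$ be the exceptional index, or any index if there is none. Then

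$$\sum_{j\ne i}(1-v_j)^2=\sum_{j\ne i}r_j^2<w_i^2-r_i^2=v_i(2w_i-v_i)\le1-(1-v_i)^2,$$

so $\sigma(v)<1$.

Next let $J=(1-1/\sqrt2,\,1+1/\sqrt2)$. The set of $t\in J$ with $w(t)=1$ contains $1$ and is closed in $J$. For $t$ in this set, $(t,t,1,\ldots,1)\in F$. Hence $(t',t',1,\ldots,1)\in F$ for all $t'$ near $t$, and (3.1) gives $w(t')=1$. So the set is also open, and it equals $J$. Since $w(t)=1$ means $T(t)=2t-t^2$, the second claim follows by continuity.

Finally, let $F=\{\sigma<1\}$ and $0<t<2$. Whenever $2(1-t')^2<2t-t^2$, the point $(t,t',t',1,\ldots,1)$ lies in $F$. By (3.1), $w(t')=1$ and $w(t)\le1$. Lemma 2.2 gives $2(1-t')^2<2tw(t)-t^2$. Letting the left-hand side increase to $2t-t^2$, we obtain $w(t)\ge1$. $\square$

### 3.3 A larger region without a gap

Invariance cannot be weakened to $C=F$ in Theorem 3.3. In the following construction the iterates may leave $F$, but (2.4) keeps the steps feasible until they return.

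**Theorem 3.4.** *Let $\gamma=1/100$, and let $T(t)=2tw(t)-t^2$ with*

$$w(t)=\min\{\max\{1,\ t-1+\gamma\},\ 1+\gamma\}.$$

*Then $C=F$, and this region strictly contains $\{\sigma<1\}$.*

*Proof.* We have $w(t)\ge1$ and $|r(t)|\le|1-t|$. So $F$ contains $\{\sigma<1\}$, and it also contains $(2,1,\ldots,1)$. The target is Darvay's on $(0,2-\gamma]$. Since $v^+\le(1+\gamma)e$, every step after the first is a Darvay step. By Remark 2.3, it suffices to reach $\{\sigma<1\}$ by one or more strictly feasible steps.

Let $v\in F$. If $v\le(2-\gamma)e$, then Remark 2.3 applies directly. Otherwise, say $v_2>2-\gamma$, so that $|r_2|\ge1-\gamma$. There is no second such index, because $\sqrt2(1-\gamma)>1+\gamma$. Hence $\|r\|<1$, and for $j\ne2$ we have $w_j=1$ and $|r_j|<0.15$.

Put $u=v^+$ and suppose that $\sigma(u)\ge1$. By (2.3), $u_j\le1$ for $j\neq2$, and

$$\sum_i[1-u_i]_+^2\le\sum_ih_i^4\le\max_ih_i^2<1.$$

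Therefore $1<u_2\le1+\gamma$ and $\max_ih_i^2\ge1-\gamma^2$. As $u_2>1$, the maximum is not attained at $i=2$. By renumbering and symmetry, assume that $h_1\le-\sqrt{1-\gamma^2}$. Then $\|\bar h\|\le\gamma$ and $\|\bar e-\bar u\|\le2\gamma$. The vector (2.4) satisfies

$$\|\bar a\|\le(1+\gamma)\sqrt{\tfrac{1+\gamma}{1-\gamma}}<1.1,\qquad u_1|a_1|=(1-h_1)|r_1+h_1|>1.1.$$

Consequently the new iterate has the following property, with $K=1$ and $\ell=a/a_1$.

> (Q) Write $t=v_1$ and $\epsilon=\|\bar e-\bar v\|$. Then $t\le1$, and there exist $K\ge1$ and $\ell\in\mathcal L$ with $\ell_1=1$, $\|\bar\ell\|\le Kt$ and $K\epsilon\le1/50$.

Consider a Darvay step from any iterate with (Q) and $\sigma\ge1$. Then $t\le2t-t^2\le\epsilon^2$. Since $d_s$ is the projection of $2(e-v)$ onto $\mathcal L^\perp$,

$$\|d_s\|\le2\|e-v-(1-t)\ell\|\le2(\epsilon+Kt)\le3\epsilon,\qquad |(d_s)_1|=|\bar\ell^T\bar d_s|\le0.06\,t.$$

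It follows that

$$\|\bar h\|\le4\epsilon\le0.08,\qquad 0.94\,t\le\hat s_1\le1.06\,t,\qquad \hat x_1=2-\hat s_1\ge1.$$

So the step is strictly feasible, $t\le t^+\le1$, and $\epsilon^+\le\|\bar h\|^2\le\epsilon/2$. Transform $\ell$ by (2.3) and normalize its first component. The resulting vector $\ell^+\in\mathcal L^+$ satisfies

$$\|\bar\ell^+\|\le1.1\,Kt\sqrt{\hat x_1/\hat s_1}=1.1\,K\frac{t}{\hat s_1}\,t^+\le2Kt^+.$$

Thus (Q) holds again, with $2K$ in place of $K$. Along such steps $t$ does not decrease, while $\epsilon$ is at least halved. So $t\le\epsilon^2$ cannot persist, and some iterate has $\sigma<1$. $\square$

### 3.4 Unbounded targets

Newton's method applied to $(xs/\mu)^q=e$ has the target $T(t)=t^2+(t^{2-2q}-t^2)/q$. Darvay's direction is $q=1/2$ and the classical direction is $q=1$. The next theorem covers every $q>1$.

**Theorem 3.5.** *If $T>0$ and $T(t)\to\infty$ as $t\to0$, then $\rho_C(\sigma)<\rho_F(\sigma)$.*

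*Proof.* For small $t$ the point $(t,1,\ldots,1)$ is not in $F$, so $\rho_F(\sigma)<1$. By compactness there is a point $v^*>0$ outside $F$ with $\sigma(v^*)=\rho_F(\sigma)$. At $v^*$ we have $\|r\|=\min_iw_i$, say $\|r\|=w_1$. There $\|\bar r\|^2=T(v_1^*)>0$, so $r(v_j^*)\ne0$ for some $j\ge2$.

Let $v$ tend to $v^*$ along the segment from $e$. Take $h=-\|r\|e_1$ and $\mathcal L=\operatorname{span}(d_x)$, and write $u=v^+$ and $p=2r(u)$. Then $\bar u=\bar w$ has a positive limit, $\bar a=\bar r$, and

$$u_1\to0,\qquad u_1a_1\to-2v_1^*w(v_1^*)<0,\qquad u_1p_1=T(u_1)-u_1^2\to\infty.$$

Since $\mathcal L^+=\operatorname{span}(a)$, the scaled directions of the second step are $-\alpha a$ and $p+\alpha a$, where $\alpha=-a^Tp/\|a\|^2\to\infty$. Hence one of $u_j-\alpha r_j$ and $u_j+p_j+\alpha r_j$ tends to $-\infty$. So the second step is infeasible for some $v$ with $\sigma(v)<\rho_F(\sigma)$. $\square$

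## 4 Analysis of the Classical Centering Step

From now on $T=1$. We write $\delta=\delta(v)$ and

$$\delta_+=\|[-r]_+\|,$$

which is the part of $\delta$ due to the components with $v_i>1$.

### 4.1 The effect of two consecutive steps

Assume that $\delta<1$, so that the first step is strictly feasible. Put $u=v^+$. The scaled directions $d_x'$ and $d_s'$ of the second step satisfy

$$d_x'+d_s'=p,\qquad\text{where } p=u^{-1}-u=-\frac{d_xd_s}{u}.$$

Let $\pi'$ be the quantity of Lemma 2.4 for the second step. The usual bound $\pi'\le\|p\|^2/4$ is of no use when a component of $u$ is close to zero. The vector $a$ of (2.4) allows us to cancel the corresponding component of $p$.

**Lemma 4.1.** *For every $\alpha\ge0$,*

$$\pi'\le\tfrac14\big(\|p+\alpha a\|+\alpha\|\bar a\|\big)^2.$$

*Proof.* If $(d_x'd_s')_1\le0$, then

$$\pi'=\sum_{j\ge2}[(d'_xd'_s)_j]_+\le\tfrac14\|\bar p\|^2,$$

and $\|\bar p\|\le\|p+\alpha a\|+\alpha\|\bar a\|$. If $(d_x'd_s')_1>0$, then

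$$\pi'=\sum_{j\ge2}[-(d'_xd'_s)_j]_+\le\tfrac14\|\bar d_x'-\bar d_s'\|^2.$$

By (2.4), $d_x'+\alpha a$ is orthogonal to $d_s'$. Therefore $\|d_x'+\alpha a-d_s'\|=\|p+\alpha a\|$, and the triangle inequality completes the proof. $\square$

### 4.2 An upper bound for $\pi'$

Our aim is the inequality $\pi'<7/9$. By Lemma 2.4, the positive parts and the negative parts of $u^2-e$ each sum to at most $\delta^2$. In particular,

$$\sum_{j:\,u_j\ge1}p_j^2\le\frac{\delta^4}{1+\delta^2}\le\frac12.\tag{4.1}$$

**Lemma 4.2.** *If $\delta<1$ and $u\ge e/2$, then $\pi'\le17/24<7/9$.*

*Proof.* The numbers $[1-u_j^2]_+$ are at most $3/4$ and sum to at most $1$. The function $\phi(t)=t^2/(1-t)$ is convex and increasing, with $\phi(0)=0$. Hence

$$\sum_{j:\,u_j<1}p_j^2\le\phi(3/4)+\phi(1/4)=\frac73.$$

Together with (4.1), this gives $\pi'\le\|p\|^2/4\le17/24$. $\square$

It remains to treat the case in which some component of $u$, say the first, is smaller than $1/2$. Put

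$$z=u_1^2<\tfrac14,\qquad \lambda=|r_1|.$$

Since $z=1+r_1^2-h_1^2$ and $\|h\|=\delta$, we have

$$z=(1-\delta^2)+\lambda^2+\|\bar h\|^2.\tag{4.2}$$

By symmetry we may assume that $h_1<0$. Then $\lambda<-h_1<1$. We apply Lemma 4.1 with

$$\alpha=(1-2z)\frac{(d_s)_1}{\hat s_1}=(1-2z)\frac{|h_1|+r_1}{|h_1|+w_1}.$$

Using $w_1\ge1$, $\;p_1=-a_1(d_s)_1/\hat s_1$ and $p_1^2=(1-z)^2/z$, we obtain

$$0<\alpha\le\alpha_0:=\tfrac12(1+\lambda)(1-2z),\qquad (p_1+\alpha a_1)^2=(2zp_1)^2=4z(1-z)^2\le\tfrac9{16}.\tag{4.3}$$

**Lemma 4.3.** *If $\delta^2+\delta_+^2<1$, then $\pi'<7/9$.*

*Proof.* By Lemma 4.2 we may assume the situation just described. For $j\ge2$, let $m_j=(h_j^2+[-r_j]_+^2)^{1/2}$. The hypothesis and (4.2) give

$$\sum_{j\ge2}m_j^2\le z-\lambda^2.\tag{4.4}$$

In particular, $m_j<1/2$ and $\lambda<1/2$. By Lemma 4.1 and (4.3),

$$\begin{aligned}
\pi'&\le\tfrac12\left(\|p+\alpha a\|^2+\alpha^2\|\bar a\|^2\right)\\
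&=2z(1-z)^2+\alpha^2\|\bar a\|^2+\sum_{j\ge2}\left(\tfrac12p_j^2+\alpha p_ja_j\right).
\end{aligned}\tag{4.5}$$

We first bound $\|\bar a\|$. For $j\geq2$ we claim that

$$a_j^2=(r_j+h_j)^2\,\frac{w_j-h_j}{w_j+h_j}\le\frac65r_j^2+6m_j^2.$$

There are three cases.

- If $h_j\ge0$, then $a_j^2\le(r_j+h_j)^2\le\frac65r_j^2+6h_j^2$.
- If $h_j<0$ and $r_j\ge|h_j|$, then $r_j\le w_j$ gives $(r_j-|h_j|)(w_j+|h_j|)\le(r_j+|h_j|)(w_j-|h_j|)$. Hence $a_j^2\le r_j^2-h_j^2$.
- If $h_j<0$ and $r_j<|h_j|$, then $(r_j+h_j)^2\le2m_j^2$, and the fraction is at most $3$.

Summing, and using (4.4) and $\|\bar r\|^2\le1-\lambda^2$, we get

$$\|\bar a\|^2+\tfrac95(1+4\lambda^2)\le3+6z.$$

The arithmetic-geometric mean inequality now gives $(1+4\lambda^2)\|\bar a\|^2\le\frac54(1+2z)^2$. Since $(1+\lambda)^2\le\frac54(1+4\lambda^2)$, it follows that

$$\alpha_0^2\|\bar a\|^2\le\tfrac{25}{64}(1-4z^2)^2.\tag{4.6}$$

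Next we bound the sum in (4.5). Suppose that $r_j\ge|h_j|$. Then $(d_x)_j\ge0$ and $0\le(d_s)_j\le\hat s_j$, so $u_j\ge1$ and $0\le-p_j\le a_j$. The $j$-th term is thus at most $\frac12(1-2\alpha)p_j^2$. By (4.1), these indices contribute at most $\frac14[1-2\alpha]_+$ in total.

Suppose instead that $r_j<|h_j|$. Then $|u_j^2-1|\le m_j^2$, so $p_j^2\le\frac43m_j^4$. Moreover,

$$p_ja_j=\frac{(r_j+h_j)^2(h_j-r_j)}{w_j+h_j}\le2m_j^3.$$

To see this, we may assume that $h_j>r_j$.

- If $r_j\ge0$, the numerator equals $(h_j^2-r_j^2)(h_j+r_j)\le2h_j^3$, and the denominator is at least $1$.
- If $r_j<0$, the numerator equals $(2m_j^2-t^2)t$ with $t=h_j-r_j>0$, and is therefore at most $1.1\,m_j^3$. The denominator exceeds $w_j+r_j\ge(\sqrt5-1)/2>0.6$, because $r_j>-1/2$.

By (4.4) and $m_j<1/2$, these indices contribute at most $\frac23z^2+\alpha z$. Altogether,

$$\pi'\le G(\alpha):=2z(1-z)^2+\alpha^2\|\bar a\|^2+\tfrac14[1-2\alpha]_++\tfrac23z^2+\alpha z.$$

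Since $G$ is convex, it suffices to bound $G(0)$ and $G(\alpha_0)$. First,

$$G(0)\le\tfrac9{32}+\tfrac14+\tfrac1{24}<\tfrac79.$$

Next, $1-2\alpha_0\le2z$ and $\alpha_0\le\frac34(1-2z)$. With (4.6) and $z<1/4$, this yields

$$\begin{aligned}
G(\alpha_0)&\le2z(1-z)^2+\tfrac{25}{64}(1-4z^2)^2+\tfrac12z+\tfrac23z^2+\tfrac34z(1-2z)\\
&=\tfrac{25}{64}+\tfrac{13}4z-\left(\tfrac{191}{24}-2z-\tfrac{25}4z^2\right)z^2\\
&\le\tfrac{25}{64}+\tfrac{13}4z-7z^2\le\tfrac{43}{56}<\tfrac79.
\end{aligned}$$

This proves the lemma. $\square$

The same choice of $\alpha$ works without a restriction on $\delta_+$ if $\delta$ is somewhat smaller.

**Lemma 4.4.** *If $\delta\le0.9$, then $\pi'<7/9$.*

*Proof.* Again we may assume that $z<1/4$. Let $k=(\lambda^2+\|\bar h\|^2)^{1/2}$. By (4.2), $z\ge0.19+k^2$, so $k^2<0.06$ and $k<0.245$. From (2.4) and (4.3),

$$\alpha\|\bar a\|\le(1+k)(0.31-k^2)(0.9+k)\sqrt{\frac{1+k}{1-k}}.$$

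On $[0,0.245]$, the logarithmic derivative of the right-hand side is

$$\frac1{1+k}+\frac1{0.9+k}+\frac1{1-k^2}-\frac{2k}{0.31-k^2}\ge0.8+0.8+1-2>0.$$

Evaluating at $k=0.245$ therefore gives $\alpha\|\bar a\|<0.458$.

The numbers $[1-u_j^2]_+$ with $j\ge2$ sum to at most $\|\bar h\|^2<0.06$. With (4.1), this gives

$$\|\bar p\|^2\le\frac{0.81^2}{1.81}+\frac{0.06^2}{0.94}<0.606^2.$$

Hence $\|p+\alpha a\|^2\le\frac9{16}+(0.606+0.458)^2<1.302^2$. Lemma 4.1 yields $\pi'\le0.88^2<7/9$. $\square$

### 4.3 An infeasible second step

The condition $\delta<1$ alone is not sufficient.

**Example 4.5.** Let

$$A=(1,-1),\quad b=-4,\quad c=s=(4,16),\quad x=(5,9),\quad y=0,\quad\mu=25.$$

Then

$$\delta^2=\frac14\left(\frac{5^2}{25\cdot20}+\frac{119^2}{25\cdot144}\right)=\frac{14341}{14400}<0.998^2.$$

Every direction has the form $\Delta x=(\zeta,\zeta)$, $\Delta s=(\eta,-\eta)$. The first step solves $4\zeta+5\eta=5$ and $16\zeta-9\eta=-119$, and gives

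$$x^+=\tfrac1{58}(15,247),\qquad s^+=\tfrac1{29}(255,325),\qquad \mu e-x^+s^+=\tfrac{38225}{1682}(1,-1).$$

In the second step,

$$\eta=\frac{38225}{1682}\cdot\frac{s_1^++s_2^+}{x_1^+s_2^++x_2^+s_1^+}=\frac{38225}{3393}.$$

The second dual slack becomes

$$\frac{325}{29}-\frac{38225}{3393}=-\frac{200}{3393}<0.$$

For $n>2$, append zero columns to $A$ and set $x_j=s_j=c_j=5$ for $j>2$. These components do not move and do not change $\delta$.

### 4.4 The radius of convergence

We now combine the preceding lemmas.

**Theorem 4.6.** *Suppose that $\delta^2+\delta_+^2<1$ or $\delta\le0.9$. Then, on every LO problem, all successive classical full-Newton steps are strictly feasible. After two steps one has $\delta\le7/8$. After five steps one has $\delta<1/\sqrt2$, and from then on $\delta(v^+)\le\delta(v)^2$.*

*Proof.* The first step is strictly feasible because $\delta<1$. By Lemmas 4.3 and 4.4, $\pi'<7/9$. By Lemma 2.4, the second step is strictly feasible and ends with $\delta^2\le49/64$. The same lemma bounds $\delta^2$ after the next three steps by $0.709$, $0.506$ and $0.173$, and it gives the final inequality. $\square$

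**Theorem 4.7.** *For the classical direction and every $n\ge2$,*

$$\begin{aligned}
\rho_C(\sigma)&=\rho_F(\sigma)=2-\sqrt2,\\
\rho_C(\beta)&=\rho_F(\beta)=2\sqrt2-2,\\
\rho_C(\Psi)&=\rho_F(\Psi)=2-2\sqrt2+2\log(1+\sqrt2),
\end{aligned}$$

*whereas*

$$0.9\le\rho_C(\delta)<0.998<1=\rho_F(\delta).$$

*Proof.* Let $t_0=\sqrt2-1$, so that $r(t_0)=1$. By Lemma 2.2, the point $v^*=(t_0,1,\ldots,1)$ is not in $F$. Evaluating the four measures at $v^*$ shows that the feasibility radii are at most the stated values. The claims on $\delta$ now follow from Lemma 2.4, Theorem 4.6 and Example 4.5.

Each of $\sigma^2$, $\beta^2$ and $\Psi$ has the form $\sum_i\psi(v_i)$, where $\psi\ge0$ is decreasing on $(0,1]$. The quotient $\psi(t)/r(t)^2$ equals, respectively,

$$\frac{4t^2}{(1+t)^2},\qquad 4t^2,\qquad 4\int_0^1\frac{\tau t^2}{1-\tau+\tau t^2}\,d\tau.$$

All three are increasing in $t$. Their values at $t_0$ are $\psi(t_0)=0.343\ldots$, $0.686\ldots$ and $0.934\ldots$. Their values at $1$ are $1$, $4$ and $2$, each larger than $2\psi(t_0)$.

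Suppose that $\sum_i\psi(v_i)<\psi(t_0)$. Then $v>t_0e$, and therefore

$$\psi(t_0)\left(\delta^2+\delta_+^2\right)\le\sum_i\psi(v_i)<\psi(t_0).$$

By Theorem 4.6, $v\in C$. $\square$

**Remark 4.8.** For $v=(t,1,\ldots,1)$ and $h=\|r\|e_2$, letting $t\downarrow t_0$ gives $v^+\to(\sqrt2,0,1,\ldots,1)$. By Lemma 3.1, $v^+\notin F$ when $t$ is close to $t_0$. So no subset of $F$ that is mapped into itself on every problem contains any of the three open neighborhoods of exact radius in Theorem 4.7.

**Remark 4.9.** The proof of [8, Theorem 4.4] bounds $\beta$ after the feasibility step, and [8, (4.7)] requires this bound to be less than $1$. If only a bound on $\beta$ is known, no target allows a larger threshold, by Theorem 3.2. For the classical direction the exact threshold is $2\sqrt2-2$. In this measure, the change of direction in [8] therefore gains exactly the factor $(1+\sqrt2)/2$.

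## 5 Conclusions

Among continuous componentwise directions, the centering neighborhood of [8] has the largest possible radius. For $n\ge3$ it is also the largest invariant feasibility region, although it can be enlarged without creating a gap. The classical direction has no gap between its two radii in the measure of [8], in the usual $2$-norm measure, or in the logarithmic barrier measure. It does have one in the measure $\delta$. These results concern the centering steps, and they do not change the order of the iteration bound in [8].

Two questions remain open. We have not determined the exact value of $\rho_C(\delta)$ for the classical direction. We also do not know whether $\rho_C(\sigma)=\rho_F(\sigma)$ for the directions of Section 3.4 with $1/2<q<1$. Equality holds for $q=1/2$ and $q=1$, and fails for every $q>1$.
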